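\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Equilibria of Finite-Horizon Linear Regulator Games:\\
Existence for All Costs, Uniqueness and Finite Switching\\
for Almost All Terminal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns finite-horizon general-sum differential games with positive linear dynamics, linear costs and state-proportional input bounds. Gurpegui, Tomar and Tanaka obtained a feedback Nash equilibrium from any solution of a discontinuous system of differential equations whose switching functions are nonzero almost everywhere. They asked for a priori conditions for existence, uniqueness and isolated switching. We show that a linear feedback equilibrium exists for all costs, and we characterize all linear equilibria. The main result applies to every such system in which each input acts on the state, and to all running costs. For almost every linear terminal cost, the game has, on every horizon, exactly one equilibrium among all feedback laws that are locally Lipschitz in the state. This equilibrium is linear and bang-bang, and it switches finitely often. With zero terminal cost, the same holds for almost all running costs if players may be charged for each other's inputs. Without such charges, it holds for almost all positive running costs when the state is scalar. Exact examples show that uniqueness, saturation and finite switching can each fail for exceptional data.
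\end{abstract}

\section{Introduction}
Feedback Nash equilibria of a differential game are governed by coupled Hamilton--Jacobi equations, which reduce to ordinary differential equations (ODEs) only for special classes, such as linear-quadratic games~\cite{BO}. Positive systems with linear costs and input bounds proportional to the state form another such class. The underlying control problem, called the Linear Regulator (LR), has a linear value function~\cite{Rantzer,LR}, so the number of unknowns is linear in the state dimension.

The general-sum LR game was introduced by Gurpegui, Tomar and Tanaka~\cite{GTT}. Their main finite-horizon result~\cite[Thm.~2]{GTT} is conditional. If a coupled system of discontinuous ODEs has an absolutely continuous solution, and if all input gradients are nonzero almost everywhere along it, then the associated bang-bang laws form an equilibrium. A priori conditions for existence, uniqueness and isolated switching are listed there as open, together with necessary conditions and the case of non-isolated switching. We know of no later work on these questions.

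Related results are available for other models. Levy~\cite{Levy} described Markov equilibria of finite-state continuous-time stochastic games by differential inclusions, and proved existence of correlated and of approximate equilibria; see also the correction~\cite{Levy2}. Hamad\`ene and Mu~\cite{HM} proved existence for a bang-bang game driven by Brownian noise. Wang~\cite{Wang} obtained uniqueness for generic terminal payoffs in a two-player stochastic game governed by quadratic backward equations. These results do not address uniqueness or the number of switchings in the LR game.

Our starting point is that a player is indifferent at the instant at which it switches. Its switch changes the rate of change of the other players' cost vectors, but not of its own. The discontinuities of the coupled ODEs are therefore tangent to the switching surfaces, and they do not compress volume. Vector fields of this kind are called refractive, and their relation to volume preservation is known~\cite{NV}. We combine this property with Aizenman's argument that volume-preserving flows avoid small sets~\cite{Aizenman}. Volume arguments were used in a similar spirit by Swenson, Murray and Kar~\cite{SMK} for best-response dynamics in static potential games. The theory of~\cite{Ambrosio} selects an almost-everywhere flow for such fields, but does not by itself give finite switching or exclude other equilibria.

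The contributions are as follows.
\begin{itemize}
\item[C1] We remove both the solvability and the non-vanishing hypotheses of~\cite[Thm.~2]{GTT}. Linear equilibria always exist, and they are exactly the solutions of a differential inclusion (Theorem~\ref{thm:exist}).
\item[C2] Under the hypotheses of~\cite[Thm.~2]{GTT}, if no two players are indifferent at the same time, the equilibrium is unique among all locally Lipschitz feedback laws, linear or not (Theorem~\ref{thm:unique}).
\item[C3] Our main result is that, unless an input gradient is identically zero, these conditions hold for almost every linear terminal cost, with finitely many switchings on every horizon (Theorem~\ref{thm:generic}). Generic running costs that include the other players' inputs can replace the terminal cost (Corollary~\ref{cor:cross}).
\item[C4] The costs in~\cite{GTT} have neither terminal nor cross terms. Within that class we prove generic uniqueness, and a horizon-independent bound on the number of switchings, for games with one positive actuated mode, such as scalar games (Theorem~\ref{thm:mode}). Genericity within that class for arbitrary dynamics remains open.
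\end{itemize}
Section~\ref{sec:ex} shows by examples that exceptional data must be excluded in C3.

\subsection{Notation}
Absolute values and inequalities of vectors and matrices are taken entry by entry. We write $\R^n_+$ for the nonnegative orthant, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ about the origin, and $\vol$ for Lebesgue measure. The sign is set-valued at zero, $\sign(0)=[-1,1]$. A dot denotes the derivative in time $t$, and a prime the derivative in the time to go $\tau=T-t$.

\section{Preliminaries}
A square matrix is Metzler if its off-diagonal entries are nonnegative. A player whose opponents use linear laws faces a time-varying LR problem
\begin{equation}\label{eq:LR}
\begin{aligned}
&\min\ \int_t^T\big(s(\xi)^\top x+r^\top u\big)\,d\xi+q^\top x(T)\\
&\ \text{s.t.}\quad \dot x=A(\xi)x+Bu,\qquad |u|\le Ex .
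\end{aligned}
\end{equation}
Here $A(\cdot)$ and $s(\cdot)$ are bounded and measurable, $E\ge0$, and $A(\xi)-|B|E$ is Metzler. The columns of $B$ are denoted by $b_k$ and the rows of $E$ by $e_k^\top$.

\begin{defn}\label{def:adm}
A feedback law $\mu(t,x)$ on $[0,T]\times\R^n_+$ is \emph{admissible} if $|\mu(t,x)|\le Ex$, it is measurable in $t$, and on each bounded set it is Lipschitz in $x$ with an integrable modulus $L(t)$. Laws that agree for almost every $t$ and all $x$ are identified.
\end{defn}

A measurable linear law $u=-Kx$ is admissible exactly when $|K|\le E$. Every admissible law generates a unique trajectory from each $(t,x)$, and this trajectory stays in $\R^n_+$. To see this, extend the closed-loop field to $\R^n$ by evaluating it at the positive part $x^+$. The extension is locally Lipschitz with linear growth, and where $x_j\le 0$ its $j$-th entry is at least $[(A-|B|E)x^+]_j\ge0$.

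Choose $c\ge0$ such that $\one^\top\dot x\le c\,\one^\top x$ whenever $x\ge0$ and $|u|\le Ex$. For $R\in(0,\infty]$ put
\begin{equation}\label{eq:D}
D_t=\{x\in\R^n_+:\ \one^\top x\le Re^{ct}\}.
\end{equation}
A trajectory that starts in $D_t$ lies in $D_\xi$ at all times $\xi\ge t$.

We use the following observation twice. Let $w(t,x)$ be locally bounded and have the regularity in Definition~\ref{def:adm}. Trajectories are Lipschitz in time, so along any trajectory from $(t,x)$,
\begin{equation}\label{eq:freeze}
\int_t^{t+h}\! w(\xi,x(\xi))\,d\xi=\int_t^{t+h}\! w(\xi,x)\,d\xi+o(h).
\end{equation}
If the integral on the right is $o(h)$ for all $t$ in an interval and all $x\in D_t$, then $w(t,\cdot)=0$ on $D_t$ for almost every such $t$. This follows from Lebesgue's differentiation theorem for rational $x$, and then from continuity in $x$.

The sufficiency part of the next lemma is the verification argument of~\cite{LR,GTT}.

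\begin{lem}\label{lem:LR}
Let $\pi$ be the unique solution of
\begin{equation}\label{eq:pi}
-\dot\pi=s(t)+A(t)^\top\pi-E^\top|r+B^\top\pi|,\quad \pi(T)=q,
\end{equation}
and let $\gamma=r+B^\top\pi$. The minimum in~\eqref{eq:LR} is $\pi(t)^\top x$. An admissible law $\mu$ attains it from all $t\in[t_1,T]$ and $x\in D_t$ if and only if
\begin{equation}\label{eq:opt}
\gamma_k(t)\mu_k(t,x)=-|\gamma_k(t)|\,e_k^\top x
\end{equation}
for all $k$, almost every $t\in[t_1,T]$ and all $x\in D_t$.
\end{lem}

\begin{proof}
The right-hand side of~\eqref{eq:pi} is globally Lipschitz in $\pi$, so $\pi$ is well defined. Integrating the derivative of $\pi^\top x$ shows that the cost of any measurable input with $|u|\le Ex$ is
\[
\pi(t)^\top x+\int_t^T\sum_k\big(\gamma_ku_k+|\gamma_k|e_k^\top x(\xi)\big)\,d\xi .
\]
Each summand is nonnegative, and all vanish under~\eqref{eq:opt}. The admissible law $u_k=-\sigma_k(t)e_k^\top x$, with measurable $\sigma_k\in\sign\gamma_k$, satisfies~\eqref{eq:opt}. Conversely, if $\mu$ is optimal from all the stated initial pairs, each function $w=\gamma_k\mu_k+|\gamma_k|e_k^\top x$ vanishes almost everywhere along the corresponding trajectories. Then~\eqref{eq:opt} follows from~\eqref{eq:freeze}.
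\end{proof}

\section{Problem Formulation}
There are $N\ge2$ players. We stack their inputs into $u\in\R^m$ and call its entries \emph{channels}. Player $i$ controls the channels in a set $I_i$, and $i(k)$ is the owner of channel $k$. The state obeys
\begin{equation}\label{eq:dyn}
\dot x=Ax+Bu,\qquad |u|\le Ex,\qquad x\in\R^n_+,
\end{equation}
with constant matrices and $E\ge0$. A channel with $e_k=0$ is forced to be zero and is deleted. Player $i$ minimizes
\begin{equation}\label{eq:cost}
C_i(t,x,u)=\int_t^T\big(s_i^\top x+r_i^\top u\big)\,d\xi+q_i^\top x(T),
\end{equation}
where $s_i,q_i\in\R^n$ and $r_i\in\R^m$. We write $\bar r_k=r_{i(k),k}$ for the weight that the owner puts on channel $k$, and call $r_{ik}$ with $k\notin I_i$ a \emph{cross weight}. The symbols $s$, $r$, $q$ collect the vectors of all players.

\begin{ass}\label{ass:pos}
$A-|B|E$ is Metzler.
\end{ass}

\begin{ass}\label{ass:nd}
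No channel has both $b_k=0$ and $\bar r_k=0$.
\end{ass}

\begin{rem}
We call the game \emph{basic} if $q=0$ and all cross weights vanish. The games of~\cite{GTT} are the basic games that satisfy Assumption~\ref{ass:pos} and
\begin{equation}\label{eq:poscost}
s_i>\textstyle\sum_{k\in I_i}|\bar r_k|\,e_k,\qquad i=1,\dots,N.
\end{equation}
We need~\eqref{eq:poscost} only in Theorem~\ref{thm:mode}. Assumption~\ref{ass:nd} is used for generic uniqueness. It excludes an input that affects neither the state nor its owner's cost.
\end{rem}

\begin{defn}[Feedback Nash equilibrium]
An admissible law $\mu$ for~\eqref{eq:dyn} is an \emph{equilibrium} if $C_i(t,x,\mu)\le C_i(t,x,\tilde\mu)$ for every player $i$, all $(t,x)\in[0,T]\times\R^n_+$, and every admissible $\tilde\mu$ that differs from $\mu$ only in the channels $I_i$.
\end{defn}

\section{Main Results}
\subsection{Existence and Characterization}
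For $p=(p_1,\dots,p_N)\in\R^{Nn}$, the \emph{input gradient} of channel $k$ is
\[
g_k(p)=\bar r_k+b_k^\top p_{i(k)} .
\]
With $K_k$ denoting the $k$-th row of $K$, define
\begin{align*}
F_i(p,K)&=s_i+A^\top p_i-K^\top(r_i+B^\top p_i),\\
\mathcal K(p)&=\{K:\,|K|\le E,\ g_k(p)K_k=|g_k(p)|e_k^\top\ \forall k\}.
\end{align*}
Thus $K_k=\sign(g_k)e_k^\top$ if $g_k\ne0$. If $g_k=0$, the row $K_k$ ranges over a whole box and need not be a multiple of $e_k^\top$. The coupled ODEs of~\cite{GTT} are replaced by
\begin{subequations}\label{eq:DI}
\begin{align}
p'(\tau)&=F(p(\tau),K(\tau)),\qquad p(0)=q,\label{eq:DIa}\\
K(\tau)&\in\mathcal K(p(\tau)).\label{eq:DIb}
\end{align}
\end{subequations}
A \emph{solution} is a pair $(p,K)$, with $p$ absolutely continuous and $K$ measurable, that satisfies~\eqref{eq:DI} almost everywhere on $[0,T]$. We construct solutions by the classical method of piecewise approximation for convex differential inclusions~\cite{Filippov}.

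\begin{alg}[Sample and hold]\label{alg:sh}
Let $h=T/M$ for an integer $M\ge1$, and let $p^h(0)=q$. For $j=0,\dots,M-1$, choose $\sigma_k\in\{-1,1\}\cap\sign g_k(p^h(jh))$ for every $k$. On $[jh,(j+1)h)$ set $K^h=\diag(\sigma)E$ and continue $p^h$ by the affine equation~\eqref{eq:DIa}.
\end{alg}

\begin{thm}\label{thm:exist}
Let Assumption~\ref{ass:pos} hold, and let $s,r,q,T$ be arbitrary.
\begin{enumerate}
\item[(i)] An admissible linear law $u=-K(T-t)x$ is an equilibrium if and only if $K$ is part of a solution $(p,K)$ of~\eqref{eq:DI}. The cost of player $i$ is then $p_i(T-t)^\top x$.
\item[(ii)] There is a constant $C$, independent of $h$, such that under $u=-K^h(T-t)x$ no player can gain more than $Ch\|x\|$ by a unilateral deviation from any $(t,x)$.
\item[(iii)] A linear equilibrium exists.
\end{enumerate}
\end{thm}

\begin{proof}
Let $|K|\le E$ and let $p$ solve the linear equation~\eqref{eq:DIa}. Differentiating $p_i(T-t)^\top x(t)$ shows that the cost of player $i$ under $K$ is $p_i(T-t)^\top x$. With the other rows of $K$ fixed, player $i$ faces~\eqref{eq:LR} with system matrix $A-\sum_{k\notin I_i}b_kK_k$ and state weight $s_i-\sum_{k\notin I_i}r_{ik}K_k^\top$. The Metzler condition follows from Assumption~\ref{ass:pos}. Let $\pi_i$ be the corresponding solution of~\eqref{eq:pi}. The function $p_i(T-\cdot)$ satisfies the same equation with the additional term
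\begin{equation}\label{eq:defect}
\textstyle\sum_{k\in I_i}\big(|g_k(p)|e_k-g_k(p)K_k^\top\big)
\end{equation}
on the right-hand side.

(i) If~\eqref{eq:DIb} holds, then~\eqref{eq:defect} vanishes. Hence $\pi_i=p_i(T-\cdot)$, and every player is optimal by Lemma~\ref{lem:LR}. Conversely, in an equilibrium $p_i(T-t)^\top x=\pi_i(t)^\top x$ for all $x\ge0$. So $\pi_i=p_i(T-\cdot)$, and~\eqref{eq:opt} with $R=\infty$ gives~\eqref{eq:DIb}.

(ii) By Gr\"onwall's inequality, the functions $p^h$ are bounded and Lipschitz, uniformly in $h$. The quantity $|g_k(p^h)|-\sigma_kg_k(p^h)$ vanishes at the start of each step, so it is uniformly $O(h)$. Thus~\eqref{eq:defect} is $O(h)$, and Gr\"onwall's inequality gives $\|p_i^h(T-t)-\pi_i(t)\|\le Ch$.

(iii) Along a subsequence $h\to0$, $p^h\to p$ uniformly and $K^h\to K$ weakly-$*$ in $L^\infty$, with $|K|\le E$. Since $F$ is affine in $K$, the integral form of~\eqref{eq:DIa} passes to the limit. The functions $|g_k(p^h)|e_k^\top-g_k(p^h)K^h_k$ tend to zero uniformly, and to $|g_k(p)|e_k^\top-g_k(p)K_k$ weakly-$*$. This gives~\eqref{eq:DIb}, and (i) applies.
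\end{proof}

\begin{rem}
The ``if'' part of (i) contains~\cite[Thm.~2]{GTT}. By the proof of Lemma~\ref{lem:LR}, a linear equilibrium withstands deviations to arbitrary measurable inputs that satisfy the bounds. The Lipschitz condition in Definition~\ref{def:adm} therefore does not weaken Theorem~\ref{thm:exist}.
\end{rem}

\subsection{Uniqueness Among Nonlinear Feedback Laws}
Isolated switching does not imply uniqueness, as Example~\ref{ex:two} will show. It does so once simultaneous indifference of different players is excluded.

\begin{defn}\label{def:sep}
A solution $(p,K)$ of~\eqref{eq:DI} is \emph{separated} if
\begin{enumerate}
\item[(a)] $g_k(p(\tau))\neq0$ for every $k$ and almost every $\tau$;
\item[(b)] for each $\tau\in[0,T)$, all channels with $g_k(p(\tau))=0$ belong to the same player.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:unique}
Let Assumption~\ref{ass:pos} hold. If~\eqref{eq:DI} has a separated solution $(p,K)$, then $u=-K(T-t)x$ is the only equilibrium among all admissible laws.
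\end{thm}

\begin{proof}
Let $\mu$ be an equilibrium and put $V_i(t,x)=C_i(t,x,\mu)$. Fix a finite $R$ in~\eqref{eq:D}, and let $L$ be a Lipschitz modulus of $\mu$ on $D_T$. Let $t_0\in[0,T]$ be the smallest time such that
\begin{equation}\label{eq:agree}
\mu(t,x)=-K(T-t)x\quad\text{for all }x\in D_t
\end{equation}
holds for almost every $t\in[t_0,T]$. Since $R$ is arbitrary, it suffices to prove $t_0=0$. Suppose that $t_0>0$, and put $\hat p=p(T-t_0)$. Then $V_i(t_0,x)=\hat p_i^\top x$ on $D_{t_0}$.

\emph{Step 1: the values are nearly linear.} For $t\le t_0$ and $x\in D_t$, the function $W_i(t,x)=V_i(t,x)-\hat p_i^\top x$ equals
\[
\int_t^{t_0}\!\big[(s_i+A^\top\hat p_i)^\top x(\xi)+(r_i+B^\top\hat p_i)^\top\mu(\xi,x(\xi))\big]d\xi ,
\]
where $x(\cdot)$ is the trajectory of $\mu$ from $(t,x)$. By Gr\"onwall's inequality, $x(\xi)$ is Lipschitz in $x$, uniformly in $t$ and $\xi$. So the Lipschitz constant of $W_i(t,\cdot)$ on $D_t$ is at most a fixed multiple of $\int_t^{t_0}(1+L)$.

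Choose $\eta>0$ with $\eta\|b_k\|<|g_k(\hat p)|$ for all $k$ such that $g_k(\hat p)\ne0$. Then choose $t_1\in[0,t_0)$ such that, for $t\in[t_1,t_0]$, every $W_i(t,\cdot)$ is $\eta$-Lipschitz on $D_t$ and the gradients $g_k(p(T-t))$ of these channels keep their strict signs.

\emph{Step 2: channels with $g_k(\hat p)\neq0$.} Let $i=i(k)$ and let $\sigma=\pm1$ be the sign of $g_k(\hat p)$. Put $w=e_k^\top x+\sigma\mu_k\ge0$. Fix $t\in[t_1,t_0)$ and $x\in D_t$, and set $d_h=\int_t^{t+h}w(\xi,x)\,d\xi$.

Let player $i$ replace $\mu_k$ by $-\sigma e_k^\top x=\mu_k-\sigma w$ during $[t,t+h]$ only. By~\eqref{eq:freeze}, the state at time $t+h$ changes by $-\sigma b_kd_h+o(h)$. The running cost of player $i$ on this interval changes by $-\sigma\bar r_kd_h+o(h)$. The remaining cost is $\hat p_i^\top x(t+h)+W_i(t+h,x(t+h))$. Hence the total change is at most
\[
-\big(|g_k(\hat p)|-\eta\|b_k\|\big)d_h+o(h).
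\]
In an equilibrium the change is nonnegative, so $d_h=o(h)$. By the observation after~\eqref{eq:freeze}, $w(t,\cdot)=0$ on $D_t$ for almost every $t\in[t_1,t_0]$. This is row $k$ of~\eqref{eq:agree}.

\emph{Step 3: the remaining channels.} By (b), these belong to one player $i$. By Step 2, all other players follow $K$ on the sets $D_t$ for almost every $t\in[t_1,T]$. Trajectories cannot leave these sets. From initial pairs in them, player $i$ therefore faces the LR problem in the proof of Theorem~\ref{thm:exist}, for which $\pi_i=p_i(T-\cdot)$. Lemma~\ref{lem:LR} and (a) give the rows $k\in I_i$ of~\eqref{eq:agree} for almost every $t\in[t_1,T]$. This contradicts the minimality of $t_0$.
\end{proof}

\subsection{Generic Uniqueness and Finite Switching}
We now show that a separated solution exists for almost every terminal cost. Put $d=Nn$ and
\[
\kappa=N\big(|\tr A|+\textstyle\sum_k|e_k^\top b_k|\big).
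\]
Given finite $R,T>0$, Gr\"onwall's inequality provides constants $R_T$ and $\Lambda$ such that
\begin{equation}\label{eq:bounds}
\|p\|\le R_T,\qquad \|p'\|\le\Lambda
\end{equation}
up to time $T$, for all solutions of~\eqref{eq:DIa} with $|K|\le E$ and $q\in\mathbb B_R$. Let $\omega_{d-1}$ be the volume of the unit ball of $\R^{d-1}$.

\begin{thm}\label{thm:generic}
Fix $A,B,E,s,r$ satisfying Assumptions~\ref{ass:pos} and~\ref{ass:nd}.
\begin{enumerate}
\item[(i)] For almost every $q\in\R^{d}$ the following holds for all $T>0$. The game has exactly one equilibrium among all admissible laws. It has the form
\[
u=-\diag(\sigma(T-t))Ex,\qquad \sigma(\tau)\in\{-1,1\}^m,
\]
where $\sigma$ has finitely many jumps in $[0,T]$, each involving a single player.
\item[(ii)] For fixed $T$, there is an open set of $q$, with null complement, on which this description is valid, the number $\nu(q)$ of switching times is locally constant, and these times and $p(T)$ are real-analytic in $q$.
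\item[(iii)] The number of switching times is locally integrable:
\[
\int_{\mathbb B_R}\nu(q)\,dq\le m\Lambda Te^{\kappa T}\omega_{d-1}R_T^{d-1}.
\]
\end{enumerate}
\end{thm}

In particular, (i) applies to almost all nonnegative terminal weights, however small. No genericity is required of the dynamics or of the running costs.

The proof uses three lemmas. By Assumption~\ref{ass:nd}, each set $H_k=\{p:g_k(p)=0\}$ is empty or a hyperplane. Let $\mathcal H$ be the set of distinct hyperplanes among them, and let $\Omega$ be the complement of their union. The components of $\Omega$ are called \emph{cells}. On each cell $\mathcal K(p)$ is a single constant matrix, so~\eqref{eq:DI} reads $p'=f(p)$ with $f$ affine on the cell.

\begin{lem}\label{lem:refract}
Let $z$ lie on $H=H_k$ and on no other member of $\mathcal H$. Let $f^-$ and $f^+$ be the affine fields of the two cells that meet at $z$. Then $\nabla g_k^\top f^-=\nabla g_k^\top f^+$ on $H$.
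\end{lem}

\begin{proof}
The gains of the two cells differ only in channels $l$ with $H_l=H$. The normal of $H_l$ is supported on the block $p_{i(l)}$, so all these channels belong to $i=i(k)$. They enter $F_i$ through the terms $-K_l^\top g_l(p)$, which vanish on $H$. Thus the $i$-th blocks of $f^-$ and $f^+$ agree on $H$, and $g_k$ depends only on that block.
\end{proof}

Denote this common affine function on $H$ by $\phi_z$, and call $z$ a \emph{crossing point} if $\phi_z(z)\ne0$. Only finitely many functions $\phi_z$ occur. Let $S$ be the union of
\begin{itemize}
\item the intersections of two distinct members of $\mathcal H$, and
\item the zero sets of those $\phi_z$ that do not vanish identically on their hyperplane.
\end{itemize}
Then $S$ is a finite union of affine subspaces of dimension $d-2$.

A continuous path $p:[0,\tau]\to\R^d$ with both endpoints in $\Omega$ is \emph{regular} if it lies in $\Omega$ and satisfies $p'=f(p)$, except at finitely many times at which it is at a crossing point. At such a point $z$, both one-sided derivatives of $g_k(p(\cdot))$ equal $\phi_z(z)$. Hence $z$ determines the cell from which the path arrives and the cell that it enters, and these differ. It follows that a regular path on $[0,\tau]$ is determined by its initial point, and also by its final point.

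Let $U_\tau$ be the set of initial points of regular paths on $[0,\tau]$, and let $\Phi_\tau:U_\tau\to\Omega$ be the endpoint map. We have just seen that $\Phi_\tau$ is injective.

\begin{lem}\label{lem:vol}
The set $\{(\tau,q):q\in U_\tau\}$ is open in $[0,\infty)\times\R^d$. On $U_\tau$ the sequence of cells is locally constant, and the crossing times and $\Phi_\tau$ are analytic. For every Borel set $X\subset\R^d$,
\begin{equation}\label{eq:vol}
\vol\{q\in U_\tau:\Phi_\tau(q)\in X\}\le e^{\kappa\tau}\vol X .
\end{equation}
\end{lem}

\begin{proof}
A regular path has finitely many crossings, each transversal to a single hyperplane. Applying the analytic implicit function theorem at the successive crossings gives the first two statements.

The derivative $D\Phi_\tau$ is a product of two kinds of factors. A stay of length $\Delta$ in a cell contributes $\exp(\Delta Df)$. Here $Df$ is block diagonal with $N$ blocks $(A-BK)^\top$, so the determinant is $\exp(\Delta N\tr(A-BK))\ge e^{-\kappa\Delta}$.

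Next consider a crossing at $z$ from $f^-$ to $f^+$. A displacement $\delta p$ just before it advances the crossing time by $\nabla g_k^\top\delta p/\phi_z(z)$ to first order. The crossing therefore contributes the usual saltation matrix
\[
I+\frac{\big(f^+(z)-f^-(z)\big)\nabla g_k^\top}{\phi_z(z)} .
\]
Its determinant is $1+\nabla g_k^\top(f^+(z)-f^-(z))/\phi_z(z)$, which equals $1$ by Lemma~\ref{lem:refract}.

Hence $\det D\Phi_\tau\ge e^{-\kappa\tau}$, whatever the number of crossings. Since $\Phi_\tau$ is injective, a change of variables gives~\eqref{eq:vol}.
\end{proof}

For $q\in\Omega$ let $\zeta(q)=\sup\{\tau:q\in U_\tau\}\in(0,\infty]$. The regular paths from $q$ combine into one path $p$ on $[0,\zeta(q))$. We have $q\in U_\tau$ for all $\tau<\zeta(q)$ other than the countably many crossing times. The function $\zeta$ is lower semicontinuous, since the sets $U_\tau$ are open. The next lemma covers, in particular, accumulations of crossing times.

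\begin{lem}\label{lem:end}
If $\zeta=\zeta(q)<\infty$, then $z=\lim_{\tau\uparrow\zeta}p(\tau)$ exists. It is neither in $\Omega$ nor a crossing point, and it belongs to $S$.
\end{lem}

\begin{proof}
The limit exists by~\eqref{eq:bounds}. If $z\in\Omega$, the path eventually stays in one cell and can be continued beyond $\zeta$, which is impossible.

Suppose that $z\in H_k$ is a crossing point. Near $z$, both $\nabla g_k^\top f^-$ and $\nabla g_k^\top f^+$ have the sign of $\phi_z(z)$. So $g_k(p(\tau))$ is strictly monotone just before $\zeta$ and tends to zero, and no crossing occurs there. The field of the opposite cell continues the path regularly beyond $\zeta$, which is again impossible.

If $z\notin S$, the only remaining case is that $z$ lies on exactly one $H\in\mathcal H$ and $\phi_z\equiv0$. Then there are no crossing points near $z$, so just before $\zeta$ the path stays in one of the two adjacent cells. The affine field of that cell is tangent to $H$ everywhere on $H$. Its trajectories cannot reach $H$ from outside in finite time, which contradicts $z\in H$.
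\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix $R$ and $T$. For $X\subset\R^d$, let $X^{\delta}$ be the set of points of $\mathbb B_{R_T}$ within distance $\delta$ of $X$.

(i) We use the occupation-time argument of~\cite{Aizenman}. Let
\[
Q_\epsilon=\{q\in\Omega\cap\mathbb B_R:\ \epsilon<\zeta(q)\le T\}.
\]
Take $q\in Q_\epsilon$. By Lemma~\ref{lem:end} and~\eqref{eq:bounds}, $q\in U_\tau$ and $\Phi_\tau(q)\in S^{\Lambda\epsilon}$ for almost every $\tau\in(\zeta(q)-\epsilon,\zeta(q))$. Tonelli's theorem and~\eqref{eq:vol} yield
\begin{align*}
\epsilon\vol Q_\epsilon&\le\int_0^T\vol\{q\in U_\tau:\Phi_\tau(q)\in S^{\Lambda\epsilon}\}\,d\tau\\
&\le Te^{\kappa T}\vol S^{\Lambda\epsilon}=O(\epsilon^2),
\end{align*}
because $S$ has codimension two. The sets $Q_\epsilon$ increase as $\epsilon\downarrow0$, so their union is null. Letting $R$ and $T$ run through the integers shows that $\zeta(q)=\infty$ for almost every $q$.

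For such $q$ and any $T$, the path from $q$ solves~\eqref{eq:DI} and meets the hyperplanes finitely often on $[0,T]$. Each time it meets a single member of $\mathcal H$, whose channels have one owner. The solution is thus separated, and Theorem~\ref{thm:unique} applies.

(ii) The open set $U_T$ has the stated properties by Lemma~\ref{lem:vol} and Theorem~\ref{thm:unique}. To see that its complement is null, it remains to consider
\[
Y=\{q\in\Omega\cap\mathbb B_R:\ \zeta(q)=\infty\}\setminus U_T .
\]
For $q\in Y$ the point $p(T)$ lies in $\Gamma=\R^d\setminus\Omega$. Integrating~\eqref{eq:vol} over $\tau\in(T-\epsilon,T)$ gives
\[
\epsilon\vol Y\le\epsilon\, e^{\kappa T}\vol\Gamma^{\Lambda\epsilon}=O(\epsilon^2).
\]
Hence $Y$ is null.

(iii) For $q\in U_T\cap\mathbb B_R$, let $\nu_H(q)$ count the crossings of $H\in\mathcal H$. For all small $\epsilon$, the path spends at least $2\epsilon\nu_H(q)/\Lambda$ units of time in $H^\epsilon$. By Fatou's lemma and~\eqref{eq:vol},
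\[
\int_{\mathbb B_R}\nu_H\,dq\le\liminf_{\epsilon\downarrow0}\frac{\Lambda}{2\epsilon}\,Te^{\kappa T}\vol H^\epsilon .
\]
Finally, $\vol H^\epsilon\le2\epsilon\,\omega_{d-1}R_T^{d-1}$, and $\mathcal H$ has at most $m$ members.
\end{proof}

\begin{rem}
Whenever the equilibrium is unique, the functions $p^h$ of Algorithm~\ref{alg:sh} converge uniformly to $p$, since every subsequential limit solves~\eqref{eq:DI}.
\end{rem}

A linear terminal cost can be traded for a running cost. This gives a version of Theorem~\ref{thm:generic} with $q=0$.

\begin{cor}\label{cor:cross}
Fix $A,B,E$ satisfying Assumption~\ref{ass:pos}, and let $q=0$. The conclusion of Theorem~\ref{thm:generic}(i) holds for almost every $(s,r)\in\R^{Nn}\times\R^{Nm}$, cross weights included.
\end{cor}

\begin{proof}
Let $\mathcal O$ be the set of $(s,r)$ for which Assumption~\ref{ass:nd} holds and no two channels have the same hyperplane. It is open and has null complement. Let $\mathcal N\subset\mathcal O$ be the set on which $0\notin\Omega$ or $\zeta(0)<\infty$. Within $\mathcal O$, regular paths persist under small changes of $(s,r)$, so $\mathcal N$ is Borel.

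For $a\in\R^{Nn}$, the substitution $p\mapsto p-a$ turns~\eqref{eq:DI} with terminal weight $a$ into~\eqref{eq:DI} with terminal weight $0$ and running weights
\[
\Psi_a(s,r)=(s_i+A^\top a_i,\ r_i+B^\top a_i)_{i=1}^N .
\]
It preserves the input gradients and regularity of paths, and $\Psi_a$ preserves $\mathcal O$. By the proof of Theorem~\ref{thm:generic}(i), each $(s,r)\in\mathcal O$ satisfies $\Psi_a(s,r)\notin\mathcal N$ for almost every $a$. By Fubini's theorem, $\Psi_a^{-1}(\mathcal N)$ is null for some $a$. Since $\Psi_a$ is a translation, $\mathcal N$ is null.
\end{proof}

\subsection{Basic Games with One Actuated Mode}
Basic games form a null set in Theorem~\ref{thm:generic} and in Corollary~\ref{cor:cross}, so genericity among them needs a separate argument. We give one when all inputs act along one eigenvector of $A$.

Consider a basic game with $b_k=b$ for all $k$ and $Ab=\alpha b$. Put $\lambda_k=e_k^\top b$ and $\bar s_i=b^\top s_i$. For $K=\diag(\sigma)E$, multiplying~\eqref{eq:DIa} by $b^\top$ gives
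\begin{equation}\label{eq:g}
g_k'=v_k(\sigma)-(\lambda^\top\sigma-\alpha)g_k ,
\end{equation}
where, with $i=i(k)$,
\begin{equation}\label{eq:v}
v_k(\sigma)=\bar s_i-\alpha\bar r_k+\sum_{l\in I_i}\lambda_l\sigma_l(\bar r_k-\bar r_l)+\bar r_k\sum_{l\notin I_i}\lambda_l\sigma_l .
\end{equation}
Let $\rho(\tau)=\exp\int_0^\tau(\lambda^\top\sigma-\alpha)$ and introduce the clock $\theta=\int_0^\tau\rho$. The vector $y=\rho g$ has the same signs as $g$, and
\begin{equation}\label{eq:y}
\frac{dy}{d\theta}=v(\sigma),\quad y(0)=\bar r,\qquad \frac{d\rho}{d\theta}=\lambda^\top\sigma-\alpha .
\end{equation}

\begin{thm}\label{thm:mode}
Let Assumption~\ref{ass:pos} hold. Suppose that all columns of $B$ are nonzero multiples of an eigenvector $b\ge0$ of $A$ with $Eb>0$. This is automatic if $n=1$ and $B$ has no zero entry. Then there is a nonzero polynomial $P(s,\bar r)$ with the following property. Every basic game that satisfies~\eqref{eq:poscost} and $P(s,\bar r)\ne0$ obeys the conclusion of Theorem~\ref{thm:generic}(i), with fewer than $2^m$ switching times on every horizon.
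\end{thm}

\begin{proof}
After rescaling the inputs, $b_k=b$ and $\lambda_k>0$ for all $k$. Take as factors of $P$ all $\bar r_k$, all $\bar r_k-\bar r_l$ with $k\ne l$, and all $v_k(\sigma)$ with $\sigma\in\{-1,1\}^m$. If none vanishes, then $0\in\Omega$ and the hyperplanes $H_k$ are distinct. By~\eqref{eq:g}, every point on exactly one of them is a crossing point. We follow the path from $q=0$ on $[0,\zeta)$.

\emph{Step 1: the number of crossings.} We use a weighted potential in the sense of~\cite{MS}. By~\eqref{eq:poscost}, $b^\top p_i$ solves a scalar linear equation with positive forcing, so it is positive for $\tau>0$. At a crossing of a channel $k\in I_i$ we therefore have $\bar r_k=-b^\top p_i<0$, and $\sigma_l=\sign(\bar r_l-\bar r_k)$ for $l\in I_i\setminus\{k\}$. So~\eqref{eq:v} becomes
\[
v_k(\sigma)=|\bar r_k|\Big(\beta_k-\sum_{l\notin I_i}\lambda_l\sigma_l\Big),
\]
where $\beta_k=(\bar s_i-\alpha\bar r_k-\sum_{l\in I_i}\lambda_l|\bar r_l-\bar r_k|)/|\bar r_k|$ depends only on the data. Define
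\[
\Pi(\sigma)=\sum_k\lambda_k\beta_k\sigma_k-\sum_{k<l,\ i(k)\ne i(l)}\lambda_k\lambda_l\sigma_k\sigma_l .
\]
At the crossing, $\sigma_k$ flips to the sign of $v_k(\sigma)$, so $\Pi$ increases by $2\lambda_k|v_k(\sigma)|/|\bar r_k|>0$. No sign vector can recur, and there are fewer than $2^m$ crossings.

\emph{Step 2: simultaneous zeros.} Suppose that $\zeta<\infty$. By Lemma~\ref{lem:end}, the path ends on $H_k\cap H_l$ for some $k\ne l$. Let $\sigma^1,\dots,\sigma^J$, with $J\le2^m$, be its successive sign vectors, and let $\Delta_1,\dots,\Delta_J$ be their durations in the clock $\theta$. Let $k_j$ be the channel that crosses at the end of piece $j<J$, and put $k_J=k$. By~\eqref{eq:y},
\begin{align*}
\bar r_{k_j}+\textstyle\sum_{a=1}^jv_{k_j}(\sigma^a)\Delta_a&=0,\qquad j=1,\dots,J,\\
\bar r_l+\textstyle\sum_{a=1}^Jv_l(\sigma^a)\Delta_a&=0 .
\end{align*}
These are $J+1$ homogeneous linear equations in the nonzero vector $(1,\Delta_1,\dots,\Delta_J)$, so their determinant vanishes.

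For fixed channels and sign vectors, this determinant is a polynomial in $(\bar s,\bar r)$. Its part of top degree $J$ in $\bar s$ is obtained by replacing each $v_a(\sigma)$ with $\bar s_{i(a)}$. Elimination between the last two rows leaves a triangular determinant and shows that this part is
\[
\pm\big(\bar r_l\bar s_{i(k)}-\bar r_k\bar s_{i(l)}\big)\textstyle\prod_{j<J}\bar s_{i(k_j)} ,
\]
which is not the zero polynomial. There are finitely many such determinants, and we include them all as factors of $P$. Then $P\ne0$ forces $\zeta=\infty$, and Theorem~\ref{thm:unique} completes the proof.
\end{proof}

\section{Examples: Exceptional Games}\label{sec:ex}
Theorem~\ref{thm:generic}(i) asserts uniqueness, saturated inputs and finite switching. Each property fails in one of the games below. All three games are basic, have one channel per player, and satisfy Assumptions~\ref{ass:pos} and~\ref{ass:nd} and~\eqref{eq:poscost}. They therefore belong to the class of~\cite{GTT}.

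\begin{exmp}[Two equilibria with one switching time]\label{ex:two}
Let $n=1$, $N=2$, $A=-2$, $b_k=e_k=1$, $\bar r_k=-1$, $s_i=2$ and $T>1$. With $j$ denoting the opponent of $i$, equation~\eqref{eq:g} reads
\[
g_i'=-\sigma_j-(2+\sigma_1+\sigma_2)g_i,\qquad g_i(0)=-1 .
\]
On $[0,1]$ we get $g_1=g_2=\tau-1$. For $\tau>1$, one solution is
\[
\sigma=(1,-1),\qquad g_1=-g_2=\tfrac12\big(1-e^{-2(\tau-1)}\big),
\]
and exchanging the players gives another, with different costs. Both satisfy the hypotheses of~\cite[Thm.~2]{GTT}. Thus condition (b) of Definition~\ref{def:sep} cannot be dropped, and the global uniqueness stated in~\cite[Rem.~2]{GTT} needs a condition of this kind. Waiting at $g=0$ with $\sigma=0$ before leaving gives a continuum of further equilibria.
\end{exmp}

\begin{exmp}[No saturated linear equilibrium]\label{ex:sing}
Let $n=3$, $N=2$, $A=\one\one^\top$, $r=0$, and
\begin{align*}
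b_1&=(1,0,-1)^\top, & b_2&=(0,1,-1)^\top,\\
e_1&=(0,1,0)^\top, & e_2&=(1,0,0)^\top,\\
s_1&=(1,2,1)^\top, & s_2&=(1,2,2)^\top .
\end{align*}
Every admissible gain has rows $K_k=\sigma_ke_k^\top$ with $|\sigma_k|\le1$. Along a solution of~\eqref{eq:DI}, put $h_1=b_2^\top p_1$ and $h_2=b_1^\top p_2$. Since $Ab_k=0$,
\begin{align*}
g_1'&=-\sigma_2h_1, & h_1'&=1-|g_1|,\\
g_2'&=-\sigma_1h_2, & h_2'&=-1-|g_2|,
\end{align*}
with zero initial values. Let $G=|g_1|+|g_2|$. Almost everywhere $|g_k|'=\sigma_kg_k'$, because both derivatives vanish almost everywhere on $\{g_k=0\}$. Therefore
\[
G'=-\sigma_1\sigma_2(h_1+h_2)\le\int_0^\tau G ,
\]
and Gr\"onwall's inequality gives $G\equiv0$. Then $h_1=-h_2=\tau$, which forces $\sigma=0$ almost everywhere. By Theorem~\ref{thm:exist}, $u\equiv0$ is the only linear equilibrium. The hypotheses of~\cite[Thm.~2]{GTT} fail for this game on every horizon.
\end{exmp}

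\begin{exmp}[Infinitely many switchings]\label{ex:zeno}
Let $n=2$, $N=3$, $\bar r_k=-1$, $b_k=b=(1,-1)^\top$, and
\[
A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad
E=\begin{bmatrix}0&1/2\\5/58&0\\1/2&0\end{bmatrix},\quad
s_i=\begin{bmatrix}4+a_i\\2\end{bmatrix},
\]
where $a=(\frac{12}{29},0,-\frac{22}{87})$. Here $\alpha=-2$, $\lambda=(-\frac12,\frac5{58},\frac12)$ and $v_k(\sigma)=a_k-\sum_{l\ne k}\lambda_l\sigma_l$. Starting from $y=-\one$, equation~\eqref{eq:y} with $\sigma\in\sign y$ runs through the following pieces.
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$\sigma$ & $v(\sigma)$ & $21\,\Delta\theta$ & $21\,y$ at the end\\
\hline
$(-,-,-)$ & $(1,0,-\frac23)$ & $21$ & $(0,-21,-35)$\\
$(+,-,-)$ & $(1,1,\frac13)$ & $21$ & $(21,0,-28)$\\
$(+,+,-)$ & $(\frac{24}{29},1,\frac{14}{87})$ & $174$ & $(165,174,0)$\\
$(+,+,+)$ & $(-\frac5{29},0,\frac{14}{87})$ & $957$ & $(0,174,154)$\\
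$(-,+,+)$ & $(-\frac5{29},-1,-\frac{73}{87})$ & $174$ & $(-30,0,8)$\\
$(-,-,+)$ & $(0,-1,-\frac23)$ & $12$ & $(-30,-12,0)$\\
$(-,-,-)$ & $(1,0,-\frac23)$ & $18$ & $(-12,-12,-12)$\\
\hline
\end{tabular}
\end{center}
At $\theta=1377/21$ the path is at $-\frac47\one$. The velocity depends only on the signs of $y$, so the cycle repeats, scaled by $4/7$ each time. The switchings accumulate at $\theta^*=\frac{1377}{21}\cdot\frac73=153$.

Since $d\rho/d\theta=\lambda^\top\sigma+2>0$, we have $\rho\ge1$. Reverting to $\tau$ thus gives a solution of~\eqref{eq:DI} on $[0,T^*]$, where $T^*=\int_0^{153}d\theta/\rho\le153$. This solution is separated. By Theorem~\ref{thm:unique}, the game with horizon $T^*$ has a unique equilibrium, and in it each player switches infinitely often. On a longer horizon, every equilibrium restricts to this one during the last $T^*$ units of time.
\end{exmp}

\section{Conclusions}
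Finite-horizon LR games with positive dynamics always have linear feedback equilibria, and a differential inclusion describes all of them, whether or not switching is isolated. Because a switching player is indifferent, switchings do not compress volume in the space of cost vectors. As a result, under Assumption~\ref{ass:nd}, almost every terminal cost yields a single equilibrium among locally Lipschitz feedback laws, and it is bang-bang with finitely many switchings. For games with neither terminal nor cross weights, we proved the corresponding generic statement only in the single-mode setting of Theorem~\ref{thm:mode}. Its validity for arbitrary dynamics remains open, as does the behavior of the unique equilibrium as $T\to\infty$.

\end{document}
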